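\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{A Short Proof of the Descent Lemma for SVGD EM\\ via a Trial Gradient Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the descent lemma of Sharrock, Dodd, and Nemeth for SVGD EM, an algorithm for training latent variable models. The proof applies one change-of-variables inequality twice: first to a trial gradient step, and then to the step that the algorithm takes. It yields the original inequality with the original constants, without Wasserstein calculus and without the assumption of Talagrand's T1 inequality. The published learning rate threshold cannot be kept verbatim: we construct a model that meets all of the published hypotheses and in which the free energy increases. Changing one subscript repairs the threshold, and our theorem contains the repaired statement.
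\end{abstract}

\section{INTRODUCTION}

A latent variable model is a joint density $p_\theta(z,x)$ for hidden variables $z\in\R^d$ and data $x$, indexed by $\theta\in\R^{d_\theta}$. To fit it, one maximizes the marginal likelihood
\[
p_\theta(x)=\int p_\theta(z,x)\dd z
\]
and computes the posterior at the maximizer. The EM algorithm \citep{Dempster1977} does so by alternately minimizing a free energy over a parameter and a probability measure \citep{Neal1998}. When these minimizations are out of reach, gradient steps can take their place \citep{Kuntz2023}.

The SVGD EM algorithm of \citet{Sharrock2024} is of this kind. It moves the parameter by gradient descent, and the measure by Stein variational gradient descent \citep[SVGD;][]{Liu2016}. The main theorem of that paper, its Theorem 1, states that every population-limit iteration lowers the free energy by an explicit amount. The argument given there differentiates twice along a curve of measures. It then controls the size of the update through a transport inequality and an induction over all parameters on the trajectory.

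\textbf{Our contributions.} We derive the same conclusion from a single elementary inequality, Lemma \ref{lem:taylor}. The difficulty in any such proof is to know that the SVGD update is small enough to be invertible, so that the inequality applies to it. We obtain this from the inequality itself. A plain gradient step in $z$ is invertible however large the gradient is, and it cannot make a KL divergence negative. This bounds the gradient, and hence the update. The result, Theorem \ref{thm:main}, needs no transport inequality, and its condition on the learning rate can be checked before the algorithm is run, given an upper bound on the likelihood.

We do not prove the published statement word for word, because it is false (Proposition \ref{prop:false}). We identify a correction to its threshold, and show that Theorem \ref{thm:main} covers the whole corrected range (Proposition \ref{prop:cover}). The proof of Theorem \ref{thm:main} uses neither proposition.

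\section{THE DESCENT LEMMA FOR SVGD EM}

\paragraph{Notation.} Let $\cP_r$ be the set of probability measures on $\R^d$ with a finite moment of order $r$. We identify a measure with its density, and write $T_\#\mu$ for a pushforward and $W_1$ for the $1$-Wasserstein distance. The Jacobian of $f$ is $Jf$, and $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ are the operator and Hilbert--Schmidt norms. A gradient without a subscript is taken in $z$. Finally, $k$ is a positive semi-definite kernel on $\R^d$, $\cH_k$ is its reproducing kernel Hilbert space, and $\cH=\cH_k^d$.

\subsection{The Free Energy}

Fix $x$, with $0<p_\theta(x)<\infty$ for all $\theta$. Put $V_\theta(z)=-\log p_\theta(z,x)$ and $q_\theta=p_\theta(\cdot|x)$. The free energy is
\begin{equation}\label{eq:F}
\F(\theta,\mu)=\int V_\theta\dd\mu+\int\log\mu\dd\mu=\KL(\mu\|q_\theta)-\log p_\theta(x),
\end{equation}
and equals $+\infty$ if $\mu$ has no density. From $\theta_0\in\R^{d_\theta}$ and $\mu_0\in\cP_2$, population-limit SVGD EM with learning rate $\gamma>0$ computes
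\begin{align}
\theta_{t+1}&=\theta_t-\gamma g_t, & g_t&=\int\nabla_\theta V_{\theta_t}(z)\dd\mu_t(z),\\
\mu_{t+1}&=(\id-\gamma\xi_t)_\#\mu_t, & \xi_t&=\int\big[k(z,\cdot)\nabla V_{\theta_{t+1}}(z)-\nabla_zk(z,\cdot)\big]\dd\mu_t(z).\label{eq:xi}
\end{align}
In the notation of \citet{Sharrock2024}, $g_t=\nabla_\theta\F(\theta_t,\mu_t)$ and $\xi_t=\mathcal{S}_{\mu_t}\nabla_{W_2}\F(\theta_{t+1},\mu_t)$.

\subsection{Decreasing the Free Energy without a Transport Inequality}

We keep the first two of their three assumptions.

\begin{assumption}\label{ass:k}
The map $z\mapsto k(z,\cdot)\in\cH_k$ is differentiable, and both $\|k(z,\cdot)\|_{\cH_k}$ and $\|\nabla_zk(z,\cdot)\|_{\cH}$ are bounded by a constant $B>0$.
\end{assumption}

\begin{assumption}\label{ass:V}
The function $(\theta,z)\mapsto V_\theta(z)$ is twice differentiable, and the operator norm of its Hessian is bounded by a constant $M>0$.
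\end{assumption}

We also keep their constants. For a fixed $\alpha>1$, these are
\[
A_1=1-\frac{M\gamma}{2},\qquad A_2=1-\frac{(M+\alpha^2)B^2\gamma}{2}.
\]
Their positivity is a restriction on $\gamma$, which we list among the hypotheses; compare \citet[Corollary 1]{Sharrock2024}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:k} and \ref{ass:V} hold, and let $\Delta\in[0,\infty)$ satisfy $\F(\theta_0,\mu_0)+\log p_{\theta_t}(x)\le\Delta$ for all $t\ge1$. Suppose that $A_1,A_2>0$ and
\begin{equation}\label{eq:step}
\gamma B^2\big(1+\sqrt{Md}+\sqrt{2M\Delta}\big)\le1-\alpha^{-2}.
\end{equation}
Then, for every $t\ge0$,
\begin{equation}\label{eq:descent}
\F(\theta_{t+1},\mu_{t+1})-\F(\theta_t,\mu_t)\le-\gamma\big[A_1\|g_t\|^2+A_2\|\xi_t\|_\cH^2\big].
\end{equation}
\end{theorem}

One admissible choice, whenever it is finite, is the initial optimality gap $\Delta=\F(\theta_0,\mu_0)+\sup_\theta\log p_\theta(x)$. Summing \eqref{eq:descent} and using \eqref{eq:F} gives $\sum_t[A_1\|g_t\|^2+A_2\|\xi_t\|_\cH^2]\le\Delta/\gamma$, so the average of the first $T$ terms is $O(1/T)$.

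The only tool in the proof is the following inequality. It is important that $f$ need not belong to $\cH$, and that only the operator norm of $Jf$ has to be small.

\begin{lemma}\label{lem:taylor}
Let Assumption \ref{ass:V} hold, let $\mu\in\cP_2$, and suppose that $\F(\theta,\mu)<\infty$. If $f:\R^d\to\R^d$ is differentiable and $\|Jf\|_\op\le s<1$ everywhere, then
\begin{equation}\label{eq:taylor}
\F(\theta,(\id-f)_\#\mu)-\F(\theta,\mu)\le\int\Big[\dv f-\langle\nabla V_\theta,f\rangle+\frac M2\|f\|^2+\frac{\|Jf\|_\HS^2}{2(1-s)}\Big]\dd\mu.
\end{equation}
\end{lemma}

Theorem \ref{thm:main} follows by taking first $f=s\nabla V_{\theta_{t+1}}/M$ and then $f=\gamma\xi_t$. Both proofs are in App.~\ref{app:main}.

\subsection{Correcting the Published Threshold}

\citet{Sharrock2024} make one further assumption.

\begin{assumption}\label{ass:T1}
Each $q_\theta$ satisfies the T1 inequality with some constant $\lambda>0$, meaning that $W_1(\mu,q_\theta)^2\le2\,\KL(\mu\|q_\theta)/\lambda$ for all $\mu\in\cP_1$.
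\end{assumption}

For a sequence $K=(K_t)_{t\ge1}$ of nonnegative numbers, define
\[
\gamma_*(K)=\frac{\alpha-1}{\alpha B^2}\inf_{t\ge1}\Big[1+C_{\theta_t}+M\sqrt{2K_t/\lambda}\Big]^{-1},
\qquad
C_\theta=\|\nabla V_\theta(0)\|+M\int\|z\|\dd q_\theta.
\]
Their theorem asserts \eqref{eq:descent} for $\gamma\le\gamma_*(K^{\mathrm{pub}})$, where
\[
K^{\mathrm{pub}}_t=\KL(\mu_0\|q_{\theta_t})=\F(\theta_t,\mu_0)+\log p_{\theta_t}(x).
\]
The induction in their App.~B.2 uses $\F(\theta,\mu_{t+1})\le\F(\theta,\mu_t)$ for every $\theta$ on the trajectory. However, $-\xi_t$ is known to be a descent direction only for $\theta=\theta_{t+1}$. This gap cannot be filled, even at the cost of a constant factor.

\begin{proposition}\label{prop:false}
Let $\alpha>1$ and $\varepsilon\in(0,1]$. There are a smooth model with $d_\theta=d=1$ whose marginal likelihood attains its maximum, a kernel, an initialization, and a learning rate with the following properties. Assumptions \ref{ass:k}--\ref{ass:T1} hold with $\lambda$ independent of $\theta$, we have $A_1,A_2>0$ and $0<\gamma\le\varepsilon\gamma_*(K^{\mathrm{pub}})$, and yet $\F(\theta_{n+1},\mu_{n+1})>\F(\theta_n,\mu_n)$ for some $n$.
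\end{proposition}

The construction is in App.~\ref{app:false}. To repair the statement, replace $\F(\theta_t,\mu_0)$ by the free energy at which the algorithm starts:
\[
K^{\mathrm{cor}}_t=\max\{0,\ \F(\theta_0,\mu_0)+\log p_{\theta_t}(x)\}.
\]
The repaired statement is a special case of Theorem \ref{thm:main}, as we check in App.~\ref{app:cover}.

\begin{proposition}\label{prop:cover}
Let Assumptions \ref{ass:k}--\ref{ass:T1} hold, and let $A_1,A_2>0$. If $0<\gamma\le\gamma_*(K)$, then \eqref{eq:step} holds with $\Delta=\sup_tK_t$. In particular, \eqref{eq:descent} holds for every $t\ge0$ whenever $0<\gamma\le\gamma_*(K^{\mathrm{cor}})$.
\end{proposition}

\begin{remark}
The published threshold remains valid if $\theta_0$ minimizes $\F(\cdot,\mu_0)$, since then $K^{\mathrm{cor}}\le K^{\mathrm{pub}}$. It is also valid on any run on which $\F(\theta_{t+1},\mu_t)\le\F(\theta_{t+1},\mu_0)$ for all $t$, as the published induction would give. Indeed, our proof uses the hypothesis on $\Delta$ only to obtain $\KL(\mu_t\|q_{\theta_{t+1}})\le\Delta$, and on such a run this holds with $\Delta=\sup_tK_t^{\mathrm{pub}}$.
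\end{remark}

\section{RELATED WORK}

\textbf{Comparison with \citet{Liu2026}.} For SVGD with a fixed target, these authors have already removed the T1 assumption, and theirs is the closest analysis to ours. We compare with the statement and proof outline in their Section 3.1. That outline has three ingredients: a bound on $\int\|\nabla V\|\dd\mu$ by the KL divergence, a one-step inequality, and a bound on the norm of the update by the KL divergence. In our proof the first is an instance of the second, and the third is then the triangle inequality.

Their constant learning rate is dimension-free and needs only a one-sided curvature bound. For a large initial divergence $\Delta$, it is of order $\Delta^{-1}$, whereas $\gamma_*$ is of order $\Delta^{-1/2}$. It therefore does not give the range needed here. Condition \eqref{eq:step} does, at the price of involving $d$ and using both sides of Assumption \ref{ass:V}.

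\textbf{Descent lemmas for SVGD.} The method behind Lemma \ref{lem:taylor}, a change of variables followed by a log-determinant estimate, is that of \citet[Theorem 3.3]{Liu2017}, whose step size depends on the current iterate. Versions of the lemma for directions in $\cH$ appear in \citet[Proposition 5]{Korba2020}, \citet[Proposition 3.1]{Salim2022}, and \citet[Proposition 1]{Sun2023}. The last two papers use the same triangle inequality for $\|\xi_t\|_\cH$ as we do, and propagate a KL bound by induction. They pass from that bound to the gradient through a transport inequality, which is the step that our trial map replaces.

\textbf{Bounds on the score.} The trial step imitates the textbook proof that an $M$-smooth function $h$ satisfies $\|\nabla h\|^2\le2M(h-\inf h)$. Estimates like the one it produces, \eqref{eq:score} below, can also be deduced from the sub-Gaussianity of the score \citep{Altschuler2024}. Our point is that Lemma \ref{lem:taylor} already contains such an estimate, with constants good enough to cover $\gamma_*$.

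\section{DISCUSSION}

\textbf{Summary.} The descent lemma for SVGD EM follows from two applications of one change of variables. The T1 assumption can be dropped, and the learning rate threshold must be corrected.

\textbf{Limitations and Future Work.} Like the original theorem, ours concerns the population limit only. We do not treat the separate, conditional result of \citet{Sharrock2024} on Coin EM. Our counterexample uses non-log-concave posteriors and a kernel of rank two, so it leaves open whether the published threshold suffices for log-concave models or for particular kernels.

\appendix
\section{PROOFS OF THEORETICAL RESULTS}

\subsection{Proof of Lemma \ref{lem:taylor} and Theorem \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma \ref{lem:taylor}]
Since $f$ is a contraction, $T=\id-f$ is a bi-Lipschitz bijection of $\R^d$, with $\det JT>0$. The change of variables formula, valid for injective differentiable maps \citep[Theorem 7.26]{Rudin1987}, gives $(T_\#\mu)(T(z))=\mu(z)/\det JT(z)$. The left side of \eqref{eq:taylor} therefore equals
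\[
\int\big[V_\theta(z-f(z))-V_\theta(z)-\log\det(I-Jf(z))\big]\dd\mu(z).
\]
The integrand grows at most quadratically, so it is integrable. By Taylor's theorem,
\[
V_\theta(z-f)-V_\theta(z)\le-\langle\nabla V_\theta(z),f\rangle+\frac M2\|f\|^2.
\]
For $A=Jf(z)$ and $n\ge2$ we have $|\tr A^n|\le\|A\|_\HS\|A^{n-1}\|_\HS\le s^{n-2}\|A\|_\HS^2$, and so
\[
-\log\det(I-A)=\sum_{n\ge1}\frac{\tr A^n}{n}\le\tr A+\frac{\|A\|_\HS^2}{2(1-s)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose inductively that $\mu_t\in\cP_2$ and $\F(\theta_t,\mu_t)\le\F(\theta_0,\mu_0)$. Write $V=V_{\theta_{t+1}}$ and $G=\|\nabla V\|_{L^2(\mu_t)}<\infty$.

\emph{The parameter step.} Integrating Taylor's inequality in $\theta$ against $\mu_t$ gives
\begin{equation}\label{eq:theta}
\F(\theta_{t+1},\mu_t)-\F(\theta_t,\mu_t)\le-\gamma\|g_t\|^2+\frac{M\gamma^2}2\|g_t\|^2=-\gamma A_1\|g_t\|^2.
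\end{equation}
Hence $\KL(\mu_t\|q_{\theta_{t+1}})\le\Delta$, by \eqref{eq:F}. As KL divergences are nonnegative, no change of measure can lower $\F(\theta_{t+1},\mu_t)$ by more than $\Delta$.

\emph{The trial step.} For $s\in(0,1)$, apply Lemma \ref{lem:taylor} at $(\theta_{t+1},\mu_t)$ with $f=s\nabla V/M$. Here $\|Jf\|_\op\le s$, so $\dv f\le sd$ and $\|Jf\|_\HS^2\le s^2d$. We obtain
\[
-\Delta\le sd-\frac{sG^2}M+\frac{s^2G^2}{2M}+\frac{s^2d}{2(1-s)}=s\Big(1-\frac s2\Big)\Big(\frac d{1-s}-\frac{G^2}M\Big).
\]
Thus $G^2/M\le d/(1-s)+2\Delta/s$. The infimum of the right side over $s$ is $(\sqrt d+\sqrt{2\Delta})^2$, so
\begin{equation}\label{eq:score}
G\le\sqrt{Md}+\sqrt{2M\Delta}.
\end{equation}

\emph{The SVGD step.} The reproducing property, with Cauchy--Schwarz and \eqref{eq:xi}, gives
\[
\|\xi_t(z)\|\le B\|\xi_t\|_\cH,\qquad\|J\xi_t(z)\|_\HS\le B\|\xi_t\|_\cH,\qquad
\int\big[\langle\nabla V,\xi_t\rangle-\dv\xi_t\big]\dd\mu_t=\|\xi_t\|_\cH^2.
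\]
The triangle inequality in \eqref{eq:xi} gives $\|\xi_t\|_\cH\le B(1+G)$. By \eqref{eq:score} and \eqref{eq:step}, it follows that $\|\gamma J\xi_t\|_\op\le1-\alpha^{-2}$. Lemma \ref{lem:taylor} now applies with $f=\gamma\xi_t$ and $s=1-\alpha^{-2}$, and yields
\[
\F(\theta_{t+1},\mu_{t+1})-\F(\theta_{t+1},\mu_t)\le-\gamma\|\xi_t\|_\cH^2+\frac{(M+\alpha^2)B^2\gamma^2}2\|\xi_t\|_\cH^2=-\gamma A_2\|\xi_t\|_\cH^2.
\]
Adding \eqref{eq:theta} proves \eqref{eq:descent}. The free energy has not increased, and $\mu_{t+1}\in\cP_2$ because $\xi_t$ is bounded, so the induction continues.
\end{proof}

\subsection{Proof of Proposition \ref{prop:false}}\label{app:false}

\begin{proof}
We build a model whose posteriors all stay near the origin, while the iterates $\mu_t$ drift away from it. Far from the origin, one update collapses the measure to a point.

\emph{The model.} Fix smooth functions $\rho,\sigma:\R\to[0,1]$. Let $\rho$ vanish on $(-\infty,1]$ and equal $1$ on $[2,\infty)$. Let $\sigma$ vanish outside $[\frac12,2]$ and equal $1$ on $[\frac23,\frac32]$. Put $\chi(\theta,z)=\rho(\theta)\sigma(z/\theta)$, with $\chi=0$ for $\theta\le1$. Fix also a smooth $u:\R\to\R$ with $u(y)=-10y^2$ for $|y|\le1$ and $u(y)=y^2$ for $|y|\ge2$. For $R>2$, to be chosen last, set
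\[
V_\theta(z)=R^2u(\theta/R)+Q(\theta,z),\qquad Q=(1-\chi)z^2+\chi\cdot(9\theta^2-z^2).
\]
The smooth function $Q-z^2$ is supported in $\{\theta\ge1,\ \theta/2\le z\le2\theta\}$ and is homogeneous of degree two for $\theta\ge2$. Hence its Hessian is bounded. So is $u''$, and Assumption \ref{ass:V} holds with $M$ independent of $R$. Moreover, $z^2\le Q\le35z^2$ everywhere, and
\begin{equation}\label{eq:cone}
V_\theta(z)=-\theta^2-z^2\qquad\text{if }2\le\theta\le R\text{ and }\tfrac23\le z/\theta\le\tfrac32.
\end{equation}
The function $Z(\theta)=\int e^{-V_\theta(z)}\dd z$ is smooth and positive, and tends to zero as $|\theta|\to\infty$, so it attains its maximum. To realize $V$ by a model, draw $z$ from $q_\theta=e^{-V_\theta}/Z(\theta)$, draw $x$ independently from the centered Gaussian with peak density $Z(\theta)$, and observe $x=0$.

\emph{The learning rate.} Let $B=2$ and $\theta_0=10$. Let $\mu_0$ be a smooth density supported in $[9,11]$, with mean $10$ and variance $v\le1$. The bounds on $Q$ give $\nabla V_\theta(0)=0$ and
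\[
c_1e^{-35z^2}\le q_\theta(z)\le c_2e^{-z^2},
\]
with absolute constants $c_1,c_2>0$. Thus $C_\theta$, $\KL(\mu_0\|q_\theta)$, and $\int e^{z^2/2}\dd q_\theta$ are bounded uniformly in $\theta$ and $R$.

We use the following criterion \citep{Djellout2004,Bolley2005}: for each $L<\infty$ there is $\lambda>0$ such that every probability measure $\nu$ on $\R$ with $\int e^{z^2/2}\dd\nu\le L$ satisfies T1 with constant $\lambda$. It gives Assumption \ref{ass:T1} with a uniform $\lambda$. Consequently $\gamma_*(K^{\mathrm{pub}})\ge\gamma_0$, for some $\gamma_0>0$ that depends neither on $R$ nor on the trajectory. Fix $0<\gamma\le\min\{\varepsilon\gamma_0,\frac1{10}\}$ with $A_1,A_2>0$.

\emph{The kernel.} Let $m_t=10(1+2\gamma)^t$. Fix a smooth $\psi$, supported in $[-2,2]$, with $\psi(y)=y-1$ on $[-1,1]$. Define
\[
k(z,z')=1+\phi(z)\phi(z'),\qquad\phi(z)=c\,\psi(z-m_n),\qquad c=\big[\gamma(2m_n-2v-1)\big]^{-1/2}.
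\]
Choose $n$ so large that $m_n-m_{n-1}>3$ and $|\phi|,|\phi'|\le1$. Then $\|k(z,\cdot)\|_{\cH_k}^2=1+\phi(z)^2\le2$ and $\|\nabla_zk(z,\cdot)\|_\cH^2=\phi'(z)^2\le1$, so Assumption \ref{ass:k} holds with $B=2$. Finally, take $R=2m_{n+1}$.

\emph{The trajectory.} We claim that, for $t\le n$, $\theta_t=m_t$ and $\mu_t$ is the translate of $\mu_0$ with mean $m_t$. Suppose this holds at time $t$. For $|z-m_t|\le1$ and $\theta\in\{m_t,m_{t+1}\}$ we have $\frac34\le z/\theta\le\frac{11}{10}$, so \eqref{eq:cone} gives $\theta_{t+1}=m_{t+1}$ and
\[
\xi_t(y)=-2m_t-\phi(y)\int\big[2z\phi(z)+\phi'(z)\big]\dd\mu_t(z).
\]
If $t<n$, the supports of $\phi$ and $\mu_t$ are disjoint. The update is then a translation by $2\gamma m_t$, which proves the claim.

On the support of $\mu_n$ we have $\phi(z)=c(z-m_n-1)$, and the integral equals $-c(2m_n-2v-1)$. For $y$ in this support, the choice of $c$ gives
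\[
y-\gamma\xi_n(y)=y+2\gamma m_n-(y-m_n-1)=m_{n+1}+1.
\]
So $\mu_{n+1}$ is a point mass, and $\F(\theta_n,\mu_n)<\infty=\F(\theta_{n+1},\mu_{n+1})$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cover}}\label{app:cover}

\begin{proof}
Fix $t\ge1$, and write $V$, $q$, and $C$ for $V_{\theta_t}$, $q_{\theta_t}$, and $C_{\theta_t}$. Since $\gamma_*(K)>0$, the moment $m=\int\|z\|\dd q$ is finite. Both $Mm$ and $\int\|\nabla V\|\dd q$ are at most $C$. We first show that
\begin{equation}\label{eq:two}
\lambda\le M\qquad\text{and}\qquad C\ge d\sqrt{M/(d+1)}.
\end{equation}

For the first bound, choose a unit vector $e$ with $\int\langle\nabla V,e\rangle\dd q\le0$, and let $\nu$ be the translate of $q$ by $e$. As in \citet[Section 5.4]{Altschuler2024}, Taylor's theorem gives $\KL(\nu\|q)=\int[V(z+e)-V(z)]\dd q\le M/2$. The means of $\nu$ and $q$ differ by $e$, so $1\le W_1(\nu,q)^2\le M/\lambda$.

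For the second, put $r=(d+1)m/d$. Let $w(z)=z(2r-\|z\|)/r^2$ for $\|z\|\le r$, and $w(z)=z/\|z\|$ otherwise. This field is continuously differentiable with bounded derivative, $\|w\|\le1$, and
\[
\dv w(z)\ge\frac{2d}r-\frac{(d+1)\|z\|}{r^2}.
\]
Indeed, equality holds for $\|z\|\le r$. For $\|z\|>r$, we have $\dv w=(d-1)/\|z\|\ge(d-1)(2r-\|z\|)/r^2$, which exceeds the right side. Integration by parts now gives
\[
C\ge\int\langle w,\nabla V\rangle\dd q=\int\dv w\dd q\ge\frac{d^2}{(d+1)m}.
\]
Multiplying by $C\ge Mm$ completes the proof of \eqref{eq:two}.

Put $a=1/\alpha$, $\eta=\gamma B^2$, and $b=\sqrt{M/2}$. Since $\sqrt d-d/\sqrt{d+1}\le1/(2\sqrt{d+1})$, \eqref{eq:two} gives $b\le C$ and $\sqrt{Md}\le C+b/2$. The hypothesis $\gamma\le\gamma_*(K)$ implies $\eta b\le\eta C\le1-a$. The hypothesis $A_2>0$ implies $\eta b\le a$, because $M+\alpha^2\ge2\alpha\sqrt M$. Hence $\eta b/2\le\frac12\min\{a,1-a\}\le a(1-a)$, and
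\[
\eta\big(1+\sqrt{Md}+\sqrt{2MK_t}\big)\le\eta\big(1+C+M\sqrt{2K_t/\lambda}\big)+\frac{\eta b}2\le(1-a)+a(1-a)=1-\alpha^{-2}.
\]
Taking the supremum over $t$ gives \eqref{eq:step} with $\Delta=\sup_tK_t$, which is therefore finite. For $K=K^{\mathrm{cor}}$, this $\Delta$ meets the hypothesis of Theorem \ref{thm:main}.
\end{proof}

\end{document}
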